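\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[numbers,sort&compress]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bj}{\boldsymbol{j}}
\newcommand{\bk}{\boldsymbol{k}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}
\begin{center}
{\Large\bf Random designs attain the maximum entropy for product kernels with varying correlation scales}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
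\end{center}

\vspace{5mm}\noindent{\bf Abstract}\quad
A maximum entropy design for kriging or kernel ridge regression maximizes the determinant of the correlation matrix. We solve this design problem asymptotically, with the sharp constant, for the product exponential kernel and all product Mat\'ern kernels in every fixed dimension $d\ge2$. The result holds for every sequence of penalties, including zero. The optimum is attained by independent uniform points: no configuration of $n$ points improves on their determinant by more than a factor $e^{o(n)}$. This fails in one dimension. We also determine the correlation scales for which it holds. Let $\theta_n$ be the scale and $\nu$ the smoothness, and let the local sample size $M_n=n/\theta_n^d$ stay away from zero. Then random points are asymptotically optimal for noiseless data if and only if $\min(1,\theta_n)^{2\nu/(2\nu+1)}\log M_n\to\infty$. Under this condition, a maximum entropy design predicts no better than a random one, to first order, outside a set of vanishing volume. The main step is a determinant bound that holds for every point set, with no separation or equidistribution assumption.

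\vspace{2mm}\noindent{\bf KEY WORDS:} Computer experiment; Gaussian process regression; Local sample size; Maximum entropy design; Product Mat\'ern kernel.

\section{Introduction}\label{sec:intro}

Suppose that a function $f$ on $[0,1]^d$ is observed through
\begin{equation}\label{model}
y_i=f(x_i)+\varepsilon_i,\qquad i=1,\ldots,n,
\end{equation}
and is recovered by kernel ridge regression, or equivalently by kriging, with correlation matrix $\R$ and penalty $\rho\ge0$. In computer experiments the noise is small or absent, the kernel is usually a product of one-dimensional kernels, and the experimenter chooses the sites \cite{sacks}. One of the standard rules is to maximize $\det(\R+\rho\I)$, which measures the entropy of the data under the Gaussian model \cite{shewry,currin}. In approximation theory the maximizers for $\rho=0$ are called Fekete points \cite{karvonen}.

Mu, Xiong, and Shen (2026) studied the product exponential kernel with a varying scale $\theta_n$ on a tensor grid \cite{mu}. They showed that training-point consistency is equivalent to divergence of the local sample size $M_n=n/\theta_n^d$, and asked about Mat\'ern kernels, other designs, and prediction at new sites. Once the grid is given up, a basic question is how much can be gained by choosing the design well. Johnson, Moore, and Ylvisaker (1990) identified the entropy-optimal designs for fixed $n$ and vanishing correlation as maximin distance designs \cite{johnson}. Ko, Lee, and Queyranne (1995) showed that the discrete optimization problem is NP-hard in general \cite{ko}. Upper bounds in terms of the eigenvalues of the kernel are known for the entropy \cite{seeger,srinivas,vakili}, and the order of the optimal recovery error is known for product kernels \cite{dolbeault,krieg}. These results do not identify the optimal constant, so they cannot say whether an optimized design is better than a simple one by a fixed factor.

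In one dimension it is: equally spaced points beat random points by a factor $1.78$ per observation. We prove that for product kernels this advantage disappears as soon as $d\ge2$. For example, take the kernel $\exp\{-\theta_n\|x-y\|_1\}$ on the unit square, with $\theta_n\ge1$ and $M_n\to\infty$. Then
\begin{equation}\label{headline}
\max_{x_1,\ldots,x_n}(\det\R)^{1/n}\sim\frac{e}{\pi^2}\,\frac{(\log M_n)^2}{M_n},
\end{equation}
and independent uniform points have the same asymptotics.

The difficulty lies in the upper bound. The relevant frequencies of a product kernel fill about $(\log M_n)^{d-1}$ boxes of equal volume and different shapes. One must show that no point set can make the functions belonging to different shapes more nearly orthogonal than chance does. That no point set suits all shapes at once is familiar from Roth's discrepancy theorem \cite{roth}. Here, however, the exact constant is needed for a nonlinear functional, and the design may contain clusters at every scale. We replace the boxes, in order of their first frequency, by an equivalent amount of additional noise. A separate multiscale argument shows that the clusters which would obstruct this replacement carry almost no entropy.

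Section \ref{sec:fixed} defines the criterion and gives a lower bound for every sample size. Section \ref{sec:main} states the asymptotic results, and Section \ref{sec:examples} works them out for the exponential kernel. Section \ref{sec:discussion} lists what remains open. All proofs are in the Appendix.

\section{Fixed-sample entropy of a design}\label{sec:fixed}

\begin{assumption}\label{ass:kernel}
Fix $\nu>0$, and put $\alpha=2\nu+1$ and $b_\nu=2\sqrt\pi\,\Gamma(\nu+1/2)/\Gamma(\nu)$. The correlation function is the product Mat\'ern kernel
\[
K_\theta(x,y)=\int S(\omega)e^{\mathrm{i}\theta\omega'(x-y)},\qquad
S(\omega)=\prod_{r=1}^d\frac{b_\nu}{(1+\omega_r^2)^{\alpha/2}}.
\]
\end{assumption}

Here and below, integrals and $L_1$ norms in the frequency variable refer to the measure $(2\pi)^{-d}d\omega$ on $\mathbb R^d$. The choice $\nu=1/2$ gives $\exp\{-\theta\|x-y\|_1\}$, the kernel of \cite{mu}.

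A design is any list $X=(x_1,\ldots,x_n)$ of points in $[0,1]^d$. The \emph{random design} $X^{\rm ran}$ consists of independent uniform points. With $\R=(K_\theta(x_i,x_k))_{i,k}$ and $k_x=(K_\theta(x,x_i))_i$, define the entropy criterion and the kriging variance by
\[
H_n(X)=\frac1n\log\det(\R+\rho\I),\qquad v_X(x)=1-k_x'(\R+\rho\I)^{-1}k_x .
\]
Adding a site $x$ multiplies the determinant by $\rho+v_X(x)$. As in the theory of $D$-optimality, the \emph{efficiency} of $X$ is $\exp\{H_n(X)-\max_{X'}H_n(X')\}$.

For $t>0$ put
\[
\Lambda(t)=\int\log(1+tS),\qquad g(t)=\Lambda'(t)=\int\frac{S}{1+tS},
\]
and for $M>0$ and $\rho\ge0$ put
\begin{equation}\label{F}
F(M,\rho)=\min_{t>0}\left\{\log\frac Mt-1+\frac{\rho t+\Lambda(t)}{M}\right\}.
\end{equation}
Since $tg(t)$ increases from $0$ to $\infty$, the minimizer $t(M,\rho)$ is the unique solution of
\begin{equation}\label{fixedpoint}
t\{\rho+g(t)\}=M .
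\end{equation}
We write $u(M,\rho)=g(t(M,\rho))$.

\begin{theorem}\label{th:fixed}
Under Assumption \ref{ass:kernel}, for all $n,d\ge1$, $\theta>0$, and $\rho\ge0$, the random design satisfies
\[
\E\det(\R+\rho\I)\ge\exp\{nF(n/\theta^d,\rho)\}.
\]
In particular, $\max_XH_n(X)\ge F(n/\theta^d,\rho)$.
\end{theorem}

Theorem \ref{th:fixed} combines classical facts. The expectation is the normalizing constant of volume sampling \cite{belhadji}, and it is bounded by a coefficient inequality of the kind used in \cite{gurvits}. It bounds a maximum by an average, so there is no evident reason for it to be sharp.

\section{Optimal designs with varying correlation scales}\label{sec:main}

From now on $d\ge2$ and $\nu$ are fixed, while $\theta_n>0$ and $\rho_n\ge0$ are deterministic sequences. Write
\[
M_n=n/\theta_n^d,\qquad u_n=u(M_n,\rho_n),\qquad u_n^0=u(M_n,0).
\]

\begin{definition}
A sequence of designs is asymptotically optimal if its efficiency tends to one. For random designs the convergence is in probability.
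\end{definition}

The condition on the scale is
\begin{equation}\label{criterion}
\min(1,\theta_n)^{2\nu/(2\nu+1)}\log M_n\longrightarrow\infty .
\end{equation}
For fixed scales and short ranges, that is, when $\inf_n\theta_n>0$, this is the condition $M_n\to\infty$ of \cite{mu}. For long ranges it allows $\theta_n$ to tend to zero more slowly than $(\log n)^{-(2\nu+1)/(2\nu)}$.

\begin{theorem}\label{th:main}
Under Assumption \ref{ass:kernel} and \eqref{criterion}, for every sequence $\rho_n\ge0$,
\[
\max_XH_n(X)-F(M_n,\rho_n)\longrightarrow0,\qquad
\E\,|H_n(X^{\rm ran})-F(M_n,\rho_n)|\longrightarrow0 .
\]
Hence the random design is asymptotically optimal, and
\[
\max_X\det(\R+\rho_n\I)^{1/n}\sim(\rho_n+u_n)\exp\left\{\frac{2\nu u_n}{\rho_n+u_n}\right\}.
\]
For $\rho_n=0$ the right-hand side is $e^{2\nu}u_n^0$, where
\begin{equation}\label{u0}
u_n^0\sim\frac{\{c_{d,\nu}(\log M_n)^{d-1}\}^{\alpha}}{M_n^{2\nu}},\qquad
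c_{d,\nu}=\frac{b_\nu^{d/\alpha}}{\pi^{d-1}(d-1)!\,\alpha\sin(\pi/\alpha)} .
\end{equation}
\end{theorem}

The substance of the theorem is the range $\rho_n=O(u_n^0)$, which includes interpolation. When $\rho_n/u_n^0\to\infty$, the penalty dominates the determinant and every design has efficiency tending to one. The next theorem shows that \eqref{criterion} cannot be relaxed at either end.

\begin{theorem}\label{th:iff}
Under Assumption \ref{ass:kernel}, let $\rho_n=0$ and $\inf_nM_n>0$. The random design is asymptotically optimal if and only if \eqref{criterion} holds.
\end{theorem}

Entropy is usually maximized in the hope of improving prediction. The last theorem shows that there is no first-order improvement.

\begin{theorem}\label{th:prediction}
Under Assumption \ref{ass:kernel} and \eqref{criterion}, let $\rho_n=O(u_n^0)$.
\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
\item Every asymptotically optimal sequence $X_n$, and in particular every sequence of maximum entropy designs, satisfies
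\[
\int_{[0,1]^d}\left(1-v_{X_n}(x)/u_n\right)_+dx\longrightarrow0 .
\]
\item For the random design and an independent uniform site $x$, $v_{X^{\rm ran}}(x)/u_n\to1$ in probability.
\item Suppose that $\rho_n\asymp u_n^0$, that $f$ in \eqref{model} is a centered Gaussian process with covariance $K_{\theta_n}$, and that the errors are independent $N(0,\rho_n)$ variables, independent of $f$. Then the training-point Bayes risk of every asymptotically optimal sequence is asymptotic to $\rho_nu_n/(\rho_n+u_n)$.
\end{enumerate}
\end{theorem}

Equation \eqref{fixedpoint} is a continuous-spectrum form of the heuristic learning curve of Sollich and Halees (2002) \cite{sollich}, and \eqref{F} has the form of the log-determinant of a matrix with independent entries \cite{verdu}. Cheng and Montanari (2024) and Misiakiewicz and Saeed (2024) proved related formulas for random designs under concentration assumptions on the features \cite{cheng,misiakiewicz}. The principal new assertion here is that the formula bounds \emph{every} deterministic design. The usual spectral bound on the information gain \cite{seeger} corresponds to taking $t=M/\rho$ in \eqref{F}. That choice loses a constant factor in efficiency when $\rho\asymp u_n^0$ and gives nothing at $\rho=0$. Sanz-Alonso (2026) obtained scale-explicit risk orders for isotropic Mat\'ern kernels on quasi-uniform designs \cite{sanz}. The phenomenon studied here comes from the product structure.

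\section{Worked examples}\label{sec:examples}

Take $\nu=1/2$ and $\rho=0$. All the values below are computed in closed form.

Condition \eqref{criterion} becomes $(\log n)^{-2}\ll\theta_n\ll n^{1/d}$. Theorem \ref{th:main} gives
\[
\max_X(\det\R)^{1/n}\sim\frac{e\,2^{d-2}}{\pi^{2d-2}\{(d-1)!\}^2}\,\frac{(\log M_n)^{2d-2}}{M_n},
\]
which reduces to \eqref{headline} for $d=2$.

For the tensor grid of \cite{mu} with $n=p^d$ points,
\[
(\det\R)^{1/n}=(1-e^{-2\theta_n/p})^{d(1-1/p)}\sim2^d/M_n .
\]
Its efficiency therefore tends to zero. On the square it is asymptotic to $4\pi^2/\{e(\log M_n)^2\}$.

For $d=1$ we have $\det\R=\prod_i(1-e^{-2\theta_n\delta_i})$, where the $\delta_i$ are the spacings, and equal spacings are optimal by concavity. The rescaled spacings of the random design are asymptotically standard exponential. As $M_n\to\infty$, its efficiency tends to $\exp\{\int_0^\infty e^{-s}\log s\,ds\}=0.561\ldots$. Thus the assumption $d\ge2$ is necessary.

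\section{Discussion}\label{sec:discussion}

For product Mat\'ern kernels in dimension at least two, the local sample size determines the maximum entropy, including its leading constant. In the range \eqref{criterion}, optimizing the design for this criterion gives no first-order gain over random sampling, either in entropy or in prediction at a typical site.

Three questions are not settled here. First, the proof gives no rate. The effect depends on $\log M_n$ being large, so optimization may still be useful at practical sample sizes. Second, Theorem \ref{th:prediction} concerns entropy-optimal designs, and a design with lower entropy might have a smaller integrated prediction variance. Third, the kernel parameters are prescribed rather than estimated.

\section*{Appendix: Proofs}

We suppress the index $n$ and dilate space by $\theta$. The kernel then has spectral density $S$, and the design lies in $D=[0,\theta]^d$. Let $\mu$ be the uniform distribution on $D$.

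\subsection*{Proofs in Section \ref{sec:fixed}}

\begin{proof}[Proof of Theorem \ref{th:fixed}]
Let $\lambda_i$ be the eigenvalues of the kernel on $L_2(\mu)$. By Fredholm's expansion, a principal minor of $\R$ of order $k$ has expectation $k!$ times the $k$th elementary symmetric function of the $\lambda_i$. So $\E\det(\R+\rho\I)$ is $n!$ times the coefficient of $z^n$ in $G(z)=e^{\rho z}\prod_i(1+\lambda_iz)$.

For $z>0$, this coefficient equals $z^{-n}G(z)\Pr(Y=n)$. Here $Y$ is the sum of a Poisson variable with mean $\rho z$ and independent Bernoulli variables with means $\lambda_iz/(1+\lambda_iz)$. Choose $z$ so that $\E Y=n$. Among sums of $N$ independent Bernoulli variables with integer mean $n$, the binomial distribution gives the least probability to the value $n$ \cite[Theorem 5]{hoeffding}. Letting $N\to\infty$ gives $\Pr(Y=n)\ge e^{-n}n^n/n!$, and hence
\[
\E\det(\R+\rho\I)\ge\{n/(ez)\}^nG(z).
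\]
Write $z=\theta^dt$, and let $\phi_i$ be an orthonormal eigenbasis of $L_2(D)$ under Lebesgue measure. Then $z\lambda_i=t\int S|\widehat\phi_i|^2$, $\int|\widehat\phi_i|^2=1$, and $\sum_i|\widehat\phi_i(\omega)|^2=\theta^d$. As in \cite{berezin}, Jensen's inequality gives $\sum_i\log(1+z\lambda_i)\ge\theta^d\Lambda(t)$. Comparison with \eqref{F} completes the proof.
\end{proof}

\subsection*{Proofs in Section \ref{sec:main}}

For an even integrable $\sigma\ge0$, put $\R[\sigma]=\int\sigma(\omega)e_\omega e_\omega^*$, where $e_\omega=(e^{\mathrm i\omega'x_i})_{i\le n}$. Thus $\R=\R[S]$ and $\tr\R[\sigma]=n\int\sigma$. For $\B\succ0$ and $\m P\succeq0$, write
\[
\Delta(\B,\m P)=\log\det(\B+\m P)-\log\det\B .
\]
We use the following standard facts \cite{horn}.
\begin{enumerate}[label=(M\arabic*),leftmargin=3em]
\item $\Delta$ is nonincreasing in $\B$, and therefore subadditive in $\m P$. Also
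\[
\tr(\B^{-1}\m P)-\tfrac12\tr\{(\B^{-1}\m P)^2\}\le\Delta(\B,\m P)\le\tr(\B^{-1}\m P).
\]
\item Entrywise multiplication by a correlation matrix does not decrease the determinant (Oppenheim's inequality). In particular, this applies to deleting the off-diagonal blocks of a partition.
\item If $\B,\B_1\succeq\I$, then $\|\B^{-1}-\B_1^{-1}\|_F\le\|\B-\B_1\|_F$ and $\|\B^{-1}-(\B+\m P)^{-1}\|_F^2\le\tr\m P$. The latter bounds the gradient of $\Delta$ in $\B$, so
\[
|\Delta(\B,\m P)-\Delta(\B_1,\m P)|\le(\tr\m P)^{1/2}\|\B-\B_1\|_F .
\]
\end{enumerate}

Put $\gamma=2\nu/\alpha=1-1/\alpha$. The first lemma evaluates the deterministic quantities.

\begin{lemma}\label{lem:g}
As $t\to\infty$, $tg(t)\sim c_{d,\nu}t^{1/\alpha}(\alpha^{-1}\log t)^{d-1}$ and $\Lambda(t)\sim\alpha tg(t)$. As $M\to\infty$, \eqref{u0} holds and, uniformly in $\rho\ge0$, with $u=u(M,\rho)$,
\begin{equation}\label{Fexplicit}
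F(M,\rho)=\log(\rho+u)+2\nu u/(\rho+u)+o(1).
\end{equation}
Moreover,
\begin{equation}\label{Fderiv}
\partial_\rho F=1/(\rho+u),\qquad\partial_M(MF)=\log(\rho+u).
\end{equation}
\end{lemma}

\begin{proof}
The set $\{tS>y\}$ is $\{\prod_r(1+\omega_r^2)^{1/2}<T\}$ with $T=(b_\nu^dt/y)^{1/\alpha}$. Its measure is asymptotic to $\pi^{-d}T(\log T)^{d-1}/(d-1)!$. Integrating this measure against $(1+y)^{-2}dy$ gives $tg(t)$. Dominated convergence and $\int_0^\infty y^{-1/\alpha}(1+y)^{-2}dy=(\pi/\alpha)/\sin(\pi/\alpha)$ give the first claim, and integration in $t$ gives the second.

At $\rho=0$, equation \eqref{fixedpoint} yields $\log t\sim\alpha\log M$ and then \eqref{u0}. At the minimizer in \eqref{F} we have $M/t=\rho+u$ and $F=\log(\rho+u)+\{\Lambda(t)-tg(t)\}/M$. This gives \eqref{Fexplicit}, and differentiation at the minimizer gives \eqref{Fderiv}.
\end{proof}

Note that $u$ increases with $\rho$ and decreases with $M$. By regular variation, $t(M,\rho)\asymp t(M,0)$ when $\rho=O(u^0)$. In that range, a small relative change in $M$, or a change in $\rho$ by a small multiple of $u^0$, changes $u$ by a factor close to one.

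Fix a smooth, even, positive definite function $\chi$ supported in $[-1,1]^d$, with $\chi(0)=1$. For $\bk\in\mathbb Z^d$, let $\sigma^{(\bk)}$ be the spectral density obtained by multiplying the kernel of $\sigma$ by $\chi(2^{k_1}x_1,\ldots,2^{k_d}x_d)$. It is the convolution of $\sigma$ with a fixed Schwartz probability density, dilated by $2^{k_r}$ in coordinate $r$. The next lemma bounds the entropy of such a tapered component.

\begin{lemma}\label{lem:periodic}
Let $\sigma\ge0$ be an even Schwartz function whose kernel is supported in $[-\delta\theta,\delta\theta]^d$, and put $V=\{(1+\delta)\theta\}^d$. For $\B\succ0$ and a real diagonal matrix $\m D$,
\[
\Delta(\B,\m D\R[\sigma]\m D)\le V\int\log\left\{1+V^{-1}\sigma(\omega)\,e_\omega^*\m D\B^{-1}\m De_\omega\right\}.
\]
\end{lemma}

\begin{proof}
By Poisson summation, $\R[\sigma]=V^{-1}\sum_\omega\sigma(\omega)e_\omega e_\omega^*$, where the sum is over any translate of the lattice $2\pi V^{-1/d}\mathbb Z^d$. Apply subadditivity to these rank-one terms, and average over the translate.
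\end{proof}

In Lemmas \ref{lem:core}--\ref{lem:upper} we assume \eqref{criterion}, and $t$ and $\rho$ are any sequences with
\begin{equation}\label{regime}
t\asymp t(M,0),\qquad\rho\asymp u^0 .
\end{equation}
Put $g=g(t)$, $\ell=\lceil\alpha^{-1}\log_2t\rceil$, $L=\ell^{d-1}$, and $j_0=\lceil\log_2\max(1,1/\theta)\rceil$. By Lemma \ref{lem:g} and \eqref{criterion},
\begin{equation}\label{scales}
\rho\asymp g\asymp2^\ell L/t,\qquad n\asymp\theta^d2^\ell L,\qquad2^{\gamma j_0}=o(\ell).
\end{equation}

Partition frequency space into \emph{boxes} indexed by $\bj\in\{j_0,j_0+1,\ldots\}^d$. The $r$th factor of the box is $\{2^{j_r-1}<|\omega_r|\le2^{j_r}\}$ if $j_r>j_0$, and $\{|\omega_r|\le2^{j_0}\}$ if $j_r=j_0$. Let $\sigma_{\bj}$ be the restriction of $\sigma$ to the box. Write $|\bj|=\sum_rj_r$, and let $\bj+q$ denote addition of the scalar $q$ to every coordinate. For a constant $A\ge1$, define the \emph{core}
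\[
\cJ=\left\{\bj:\ \big||\bj|-\ell\big|\le A,\ \ \min_rj_r\ge j_0+\sqrt\ell\right\}.
\]
It has $O(L)$ elements, of which $O(L/\ell)$ share any given value of $j_1$. On each core box, $S\asymp1/t$ and $\int S_{\bj}\asymp g/L$. These constants depend on $A$. The remaining boxes contribute little, whatever the design.

\begin{lemma}\label{lem:core}
$\displaystyle\lim_{A\to\infty}\limsup_{n\to\infty}\ \sup_X\ \frac1n\Delta\Big(\rho\I,\sum_{\bj\notin\cJ}\R[S_{\bj}]\Big)=0$.
\end{lemma}

\begin{proof}
By (M2) we may replace $S_{\bj}$ by $S_{\bj}^{(\bj)}$. For every $N$, this density is at most $C_N(\int S_{\bj})2^{-|\bj|}\prod_r(1+2^{-j_r}|\omega_r|)^{-N}$. Lemma \ref{lem:periodic} with $\delta=1$ therefore gives, for all $\theta,\rho>0$,
\begin{equation}\label{onebox}
\Delta(\rho\I,\R[S_{\bj}])\lesssim\theta^d2^{|\bj|}\min\{y_{\bj},y_{\bj}^{1/(2\alpha)}\},\qquad
y_{\bj}=\frac{n\int S_{\bj}}{\rho\,\theta^d2^{|\bj|}} .
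\end{equation}
Suppose that exactly $p$ coordinates of $\bj$ equal $j_0$. Then $\int S_{\bj}\lesssim2^{-2\nu(|\bj|-pj_0)}$, so $y_{\bj}\lesssim2^{\alpha(\ell_p-|\bj|)}$ with $\ell_p=\ell+\gamma pj_0$. By \eqref{scales}, the bound in \eqref{onebox} is at most
\[
C(n/L)\,2^{\gamma pj_0}\,2^{-c\,||\bj|-\ell_p|},\qquad c=\min(2\nu,1/2).
\]
For $1\le p<d$, the sum over $\bj$ is $O(n(2^{\gamma j_0}/\ell)^p)=o(n)$. For $p=d$ there is one term, and it is $o(n)$ because $j_0=O(\log\ell)$. For $p=0$, the terms outside $\cJ$ sum to $O(n2^{-cA/2}+n\ell^{-1/2})$. Subadditivity completes the proof.
\end{proof}

We next describe the clusters of an arbitrary design. Fix $A$, an integer $q\ge1$, and $\tau\ge1$, and put $\eta=2^{-q}$. Through Lemma \ref{lem:upper}, implied constants may depend on $A$. They do not depend on $q$ or $\tau$ unless we say so, and they never depend on $n$ or on the design. We take $n$ large. The letters $x,y$ now denote design points, counted with multiplicity.

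For $\xi\in[0,1]^d$ and $\bk\in\mathbb Z^d$, the grid with walls at $\xi_r+2^{-k_r}\mathbb Z$ divides the design into cells. Denote this partition by $\cP_{\bk}$, and let $c_x(\bk)$ be the number of points in the cell of $x$. Let $\m J_{\bk}$ be the matrix whose $(x,y)$ entry is one if $x$ and $y$ share a cell, and zero otherwise.

Call $x$ \emph{$\bj$-interior} if, in every coordinate $r$, its distance from the walls of $\cP_{\bj-2q}$ exceeds $2^{q-j_r}$. For $\bj\in\cJ$ and uniform $\xi$, this fails with probability at most $2d\eta$. We may therefore fix $\xi$ so that
\begin{equation}\label{interior}
\#\{(x,\bj):\ \bj\in\cJ,\ x\text{ is not $\bj$-interior}\}\lesssim\eta nL .
\end{equation}
For $\bj\in\mathbb Z^d$, measure the crowding around $x$ at resolutions finer than $\bj$ by
\[
m_{\bj}(x)=\frac1L\sum_{0\le i\le\log_2\ell}2^{i(d-1)}\,c_x(\bj+q+2^{i+1}).
\]
The following lemma says that the crowded points carry little entropy.

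\begin{lemma}\label{lem:heavy}
There are numbers $0\le z_{\bj}(x)\le\exp\{-m_{\bj}(x)/\tau\}$ such that the matrix
\[
\m U=\frac1L\sum_{\bj\in\cJ}\diag(1-z_{\bj})\,\m J_{\bj+q}\,\diag(1-z_{\bj})
\]
satisfies $\log\det(\I+\kappa\m U)\lesssim n(\kappa/\tau)^{1/2}$ for every $\kappa>0$.
\end{lemma}

\begin{proof}
Fix $\bj\in\cJ$. For $0\le i\le\log_2\ell$, let $\Gamma_i$ be the set of $\bk$ with $k_1=j_1+q$ and $2^i\le k_r-j_r-q<2^{i+1}$ for $r\ge2$. For $\bk\in\Gamma_i$ put
\[
\beta_{\bk}(x)=\min\{1,|\Gamma_i|c_x(\bk)/(\tau L)\},
\]
and let $\bar\beta_i$ be the average of $\beta_{\bk}$ over $\Gamma_i$. Define
\[
z_{\bj}=\prod_i(1-\bar\beta_i),\qquad
f_{\bk}=\frac{\beta_{\bk}}{|\Gamma_i|}\prod_{i'<i}(1-\bar\beta_{i'})\quad(\bk\in\Gamma_i).
\]
We have $\bar\beta_i(x)\ge\min\{1,2^{i(d-1)}c_x(\bj+q+2^{i+1})/(\tau L)\}$, which gives the stated bound on $z_{\bj}$. Also $\sum_{\bk}f_{\bk}=1-z_{\bj}$ and $f_{\bk}(x)\le c_x(\bk)/(\tau L)$. The function $f_{\bk}$ is constant on the cells of $\cP_{\bk}$, because this partition refines those indexed by $\Gamma_{i'}$ for $i'<i$.

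Let $\m Y_b=L^{-1}\sum\m J_{\bk}$, where the sum is over $k_1=b$ and $0\le k_2,\ldots,k_d\le4\ell$. Its diagonal is $O(1)$. Let $C$ be a cell of $\cP_{\bj+q}$, and put $\phi=(1-z_{\bj})1_C$. Then $\phi=\sum_{\bk}\sum_{C'}f_{\bk}(C')1_{C'}$, where $C'$ runs over the cells of $\cP_{\bk}$ inside $C$. For any vectors $w_i$, the vector $w=\sum a_iw_i$ satisfies $w'(\I+\sum w_iw_i')^{-1}w\le\sum a_i^2$. Hence, for $s>0$,
\begin{equation}\label{cheap}
\phi'(\I+s\m Y_{j_1+q})^{-1}\phi\le\frac Ls\sum_{x\in C}\sum_{\bk}\frac{f_{\bk}(x)^2}{c_x(\bk)}\le\frac{|C|}{s\tau}.
\end{equation}

Let $\m U_b$ collect the terms of $\m U$ with $j_1+q=b$, and put
\[
\Psi_b=\log\det\Big(\I+s\m Y_b+\kappa\sum_{b'\ge b}\m U_{b'}\Big).
\]
By (M1) and \eqref{cheap}, removing $\kappa\m U_b$ lowers $\Psi_b$ by at most $\kappa n\,\#\{\bj\in\cJ:j_1+q=b\}/(Ls\tau)$. After this removal, delete the entries between points separated by the walls $\xi_1+2^{-b-1}\mathbb Z$ in the first coordinate. This turns $\m Y_b$ into $\m Y_{b+1}$ and leaves $\m U_{b'}$ unchanged for $b'>b$. By (M2) it does not decrease the determinant, and it produces $\Psi_{b+1}$.

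When all terms have been removed, the log-determinant is at most $s\tr\m Y_b\lesssim sn$. Thus $\log\det(\I+\kappa\m U)\lesssim sn+\kappa n/(s\tau)$. Take $s=(\kappa/\tau)^{1/2}$.
\end{proof}

Call $\bj\in\mathbb Z^d$ \emph{light} for $x$ if $m_{\bj}(x)\le\tau q$. If $\bj\in\cJ$ is not light, then $z_{\bj}(x)\le\eta$. For design points $x,y$, let $\zeta_r=\zeta_r(x,y)$ be the largest integer $k\le2\ell$ such that their $r$th coordinates lie in the same interval of $\xi_r+2^{-k}\mathbb Z$, or $-\infty$ if there is none. Put
\[
h_{xy}=\sum_r\zeta_r-\ell,\qquad T_{xy}=\{\bj\in\cJ:\ j_r-2q\le\zeta_r\text{ for all }r\}.
\]
Thus $T_{xy}$ is the set of core indices for which $x$ and $y$ share a cell of $\cP_{\bj-2q}$. For $\bj\in T_{xy}$, the numbers $\zeta_r-j_r$ are at least $-2q$, and their sum is within $A$ of $h_{xy}$. When $h_{xy}$ is large compared with $A$ and $q$, it follows that $T_{xy}$ has diameter $O(h_{xy})$. It then has $O(h_{xy}^{d-2})$ elements with any given $j_1$. The next lemma converts lightness into a bound on close pairs.

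\begin{lemma}\label{lem:pairs}
For each $x$ there is a set $E_x\subset\cJ$, containing all but $O(\eta L)$ of the light indices in $\cJ$, such that
\[
\sum_{y:\ h_{xy}\ge h_0}h_{xy}^{d-1}\,|T_{xy}\cap E_x|\le C_0L^2 .
\]
The sum includes $y=x$. The constants $h_0$ and $C_0$ depend only on $d,A,q,\tau$.
\end{lemma}

\begin{proof}
Let $a_r\in\mathbb Z^d$ have $r$th coordinate $d-1$ and all other coordinates $-1$. Let $E_x$ consist of the light $\bj\in\cJ$ with the following property: for every $r$ and every $1\le k\le\ell$, at least $\eta k$ of the indices $\bj+ia_r$, $0\le i<k$, are light.

We count the excluded indices by a one-dimensional covering argument, as in \cite{solyanik}. For each $r$, the core is covered by $O(L/\ell)$ lines of the form $\bj+\mathbb Za_r$. On one line, the indices that fail the test for this $r$ are covered by intervals in which light indices have density less than $\eta$. These intervals lie in a segment of length $O(\ell)$, and a minimal subcover has overlap at most two. So $O(\eta\ell)$ light indices fail on each line, and $O(\eta L)$ fail in total.

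Now let $h=h_{xy}\ge h_0$, with $h_0$ large, and let $\bj\in T_{xy}\cap E_x$. Choose $r$ with $\zeta_r-j_r\ge(h-A)/d$, and put $k=\lfloor h/(4d^2)\rfloor\le\ell$. At least $\eta k/3$ of the indices $\bj'=\bj+ia_r$ with $\eta k/2\le i<k$ are light. Each of them satisfies
\[
\zeta_r-j_r'\ge h/(2d),\qquad\zeta_s-j_s'\ge\eta k/2-2q\ge\eta k/4\quad(s\ne r).
\]
Hence $y$ contributes at least $c(\eta h)^{d-1}/L$ to each $m_{\bj'}(x)$, and at least $c(\eta h)^d/L$ in total along the line.

The same line contains $O(h)$ elements of $T_{xy}$. Summing over lines and over $r$ shows that $h^{d-1}|T_{xy}\cap E_x|/L$ is at most $C\eta^{-d}$ times the contribution of $y$ to $\sum m_{\bj'}(x)$. This last sum runs over the light $\bj'$ with $||\bj'|-\ell|\le A$ and coordinates $O(\ell)$, so it is $O(\tau qL)$. Summing over $y$ proves the lemma.
\end{proof}

We can now prove the upper bound for all designs. It is stated for a perturbed spectral density, which is needed for Theorem \ref{th:prediction}.

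\begin{lemma}\label{lem:upper}
Let $\varphi\ge0$ be a fixed function of bounded variation on $(0,\infty)$, and let $\sigma=S\varphi(tS)$. Uniformly over all designs,
\[
\frac1n\log\det(\rho\I+\R[\sigma])\le\log\frac Mt-1+\frac1M\left\{\rho t+\int\log(1+t\sigma)\right\}+o(1).
\]
\end{lemma}

\begin{proof}
Put $\tilde\sigma=\sigma/(1+t\sigma)$ and $\psi(s)=\log(1+s)-s/(1+s)\ge0$. Since $\log a\le\log(M/t)+at/M-1$ for $a>0$, it is enough to prove
\begin{equation}\label{target}
\log\det(\rho\I+\R[\sigma])\le n\log\Big(\rho+\int\tilde\sigma\Big)+\theta^d\int\psi(t\sigma)+o(n)
\end{equation}
for an arbitrary sequence of designs. We may pass to subsequences. Fix $\epsilon\in(0,1)$. By Lemma \ref{lem:core} and the boundedness of $\varphi$, we can choose $A$ so that discarding the boxes outside $\cJ$ costs at most $\epsilon n$.

\smallskip\noindent\emph{Step 1: removing the crowded points.}
For $\bj\in\cJ$, let $\m D_{\bj}$ be diagonal. Its entry at $x$ is $z_{\bj}(x)$ if $\bj\in E_x$ and $x$ is $\bj$-interior, and zero otherwise. By \eqref{interior} and Lemmas \ref{lem:heavy} and \ref{lem:pairs},
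\begin{equation}\label{weights}
\sum_{\bj\in\cJ}\|\diag(z_{\bj})-\m D_{\bj}\|_F^2\lesssim\eta nL .
\end{equation}

Let $Z_{\bj}$ be a stationary process with spectral density $\sigma_{\bj}$, and let $\bar x$ be the lower corner of the grid cell of $\cP_{\bj+q}$ containing $x$. Then $\E\{Z_{\bj}(x)-Z_{\bj}(\bar x)\}^2\lesssim\eta^2g/L$. The density $\sigma_{\bj}$ is at most $C2^{-|\bj|}g/L$ times the indicator of $\prod_r[-\pi2^{j_r+q},\pi2^{j_r+q}]$. The kernel of this indicator vanishes between distinct corners. So the covariance matrix of $(Z_{\bj}(\bar x))_x$ is at most $C2^{dq}(g/L)\m J_{\bj+q}$.

Split the vector $(\I-\m D_{\bj})(Z_{\bj}(x))_x$ into $(\{1-z_{\bj}(x)\}Z_{\bj}(\bar x))_x$ and a remainder. The preceding estimates, \eqref{weights}, and the inequality $(a+b)^2\le(1+\epsilon)a^2+2b^2/\epsilon$ give
\[
\sum_{\cJ}\R[\sigma_{\bj}]\preceq(1+\epsilon)\sum_{\cJ}\m D_{\bj}\R[\sigma_{\bj}]\m D_{\bj}+\frac{C2^{dq}g}{\epsilon}\,\m U+\m Z,
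\]
where $\m Z\succeq0$ and $\tr\m Z\lesssim\eta ng/\epsilon$.

Along each coordinate line, $\sigma_{\bj}$ has total variation $O(2^{-|\bj|}g/L)$. Translation by $h$ therefore changes it by $O(g/L)\sum_r|h_r|2^{-j_r}$ in $L_1$. The same holds for $\tilde\sigma_{\bj}$, and so
\begin{equation}\label{taper}
\|\sigma_{\bj}^{(\bj-q)}-\sigma_{\bj}\|_1+\|(\tilde\sigma_{\bj})^{(\bj-q)}-\tilde\sigma_{\bj}\|_1\lesssim\eta g/L .
\end{equation}
Define
\[
\m P_{\bj}=\m D_{\bj}\R[\sigma_{\bj}^{(\bj-q)}]\m D_{\bj},\qquad
\widetilde{\m P}_{\bj}=\m D_{\bj}\R[(\tilde\sigma_{\bj})^{(\bj-q)}]\m D_{\bj}.
\]
Both matrices are block diagonal over $\cP_{\bj-2q}$, since only interior points have nonzero weight. Their $(x,y)$ entries are $O(g/L)$ and vanish unless $\bj\in T_{xy}\cap E_x$. By (M1), Lemma \ref{lem:heavy}, and \eqref{taper},
\begin{equation}\label{reduced}
\log\det(\rho\I+\R[\sigma])\le\log\det\Big(\rho\I+\sum_{\cJ}\m P_{\bj}\Big)+2\epsilon n+Cn\left\{\frac\eta\epsilon+\Big(\frac{2^{dq}}{\epsilon\tau}\Big)^{1/2}\right\}.
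\end{equation}

For $s,a\ge0$, concavity in $a$ gives $\log(1+sa)\le\psi(ts)+as/(1+ts)$. Insert this in Lemma \ref{lem:periodic} for the density $\sigma_{\bj}^{(\bj-q)}$, with $\delta=2^{q-\sqrt\ell}$. Both $\psi$ and $s\mapsto s/(1+ts)$ are $1$-Lipschitz, so \eqref{taper} yields, for every $\B\succeq\rho\I$,
\begin{equation}\label{tangent}
\Delta(\B,\m P_{\bj})\le\pi_{\bj}+\tr(\B^{-1}\widetilde{\m P}_{\bj}),\qquad
\pi_{\bj}=(1+\delta)^d\theta^d\int\psi(t\sigma_{\bj})+\frac{C\eta n}{L}.
\end{equation}
Note that $\sum_{\cJ}\pi_{\bj}\le\theta^d\int\psi(t\sigma)+O(\eta n)+o(n)$.

\smallskip\noindent\emph{Step 2: windows.}
Take constants $0<\kappa_2<\kappa_1<1/2$, and put $w=\lceil\kappa_2\ell\rceil$ and $W=\lceil\kappa_1\ell\rceil$. For $a=1,\ldots,\lceil(\ell+A)/w\rceil$, window $a$ consists of the $\bj\in\cJ$ with
\[
(a-1+\eta)w\le j_1\le(a-\eta)w .
\]
Only $O(\eta L)$ indices belong to no window, and discarding them costs $O(\eta n)$ by (M1). Let $\m A_a$ and $\widetilde{\m A}_a$ be the sums of $\m P_{\bj}$ and $\widetilde{\m P}_{\bj}$ over window $a$.

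Let $\cE_a$ be the operation that deletes the entries with $\zeta_1(x,y)<aw$. It deletes the off-diagonal blocks of a partition, and it fixes $\m A_{a'}$ for $a'>a$. Put
\[
\m N_a=\cE_a\sum_{a'\le a}\widetilde{\m A}_{a'},\qquad
\Phi_a=\log\det\Big(\rho\I+\m N_a+\sum_{a'>a}\m A_{a'}\Big).
\]
We need to bound $\Phi_0$. By Hadamard's inequality, the last $\Phi_a$ is at most $n\log(\rho+\int\tilde\sigma)$. We shall show that
\begin{equation}\label{step}
\Phi_{a-1}\le\Phi_a+\sum_{\bj\text{ in window }a}\pi_{\bj}+r_a ,
\end{equation}
where, for fixed $A,q,\tau$, the quantity $\limsup_nn^{-1}\sum_ar_a$ can be made arbitrarily small by the choice of $\kappa_1$ and $\kappa_2$. Choosing $q$ large and then $\tau$ large in \eqref{reduced} will then prove \eqref{target}.

In the remaining two steps, constants may depend on $q$ and $\tau$, but not on $\kappa_1$ or $\kappa_2$. We divide all matrices by $\rho$, so that $\rho=1$ and the entries of $\widetilde{\m P}_{\bj}$ are $O(1/L)$.

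\smallskip\noindent\emph{Step 3: replacing one window.}
Put $\B=\I+\m N_{a-1}+\sum_{a'>a}\m A_{a'}$ and $\m\Sigma_a=\cE_a\widetilde{\m A}_a$. Then $\Phi_{a-1}=\log\det(\B+\m A_a)$, while $\log\det(\B+\m\Sigma_a)\le\Phi_a$ by (M2).

The matrix $\B$ is not fixed by $\cE_a$, so we compare it with one that is. Write $\m N_{a-1}=\m N^{\rm old}+\m N^{\rm new}$, where $\m N^{\rm old}$ collects the terms with $j_1\le(a-1)w-W$. Each term $\cE_{a-1}\widetilde{\m P}_{\bj}$ is a sum of positive semidefinite blocks, one for each cell of $\cP_{((a-1)w,\,j_2-2q,\ldots,\,j_d-2q)}$. Let $\m X_a$ be the sum of those blocks of $\m N^{\rm old}$ whose cell is split by $\cE_a$. Let $\m V_a=\m N^{\rm new}-\cE_a\m N^{\rm new}$. Then
\[
\B_1=\B-\m X_a-\m V_a
\]
satisfies $\B_1\succeq\I$ and $\cE_a\B_1=\B_1$. Its inverse is therefore block diagonal, and $\tr(\B_1^{-1}\widetilde{\m A}_a)=\tr(\B_1^{-1}\m\Sigma_a)$.

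Since $\m X_a\succeq0$, (M1), (M3), and \eqref{tangent} give
\begin{align*}
\Delta(\B,\m A_a)&\le\sum_{\bj\text{ in window }a}\pi_{\bj}+\tr(\B_1^{-1}\m\Sigma_a)+(\tr\m A_a)^{1/2}\|\m V_a\|_F,\\
\Delta(\B,\m\Sigma_a)&\ge\tr(\B_1^{-1}\m\Sigma_a)-\{(\tr\m X_a)^{1/2}+\|\m V_a\|_F+\|\m\Sigma_a\|_F\}\,\|\m\Sigma_a\|_F .
\end{align*}
Thus \eqref{step} holds with
\begin{equation}\label{ra}
r_a=(\tr\m A_a)^{1/2}\|\m V_a\|_F+\{(\tr\m X_a)^{1/2}+\|\m V_a\|_F+\|\m\Sigma_a\|_F\}\,\|\m\Sigma_a\|_F .
\end{equation}

\smallskip\noindent\emph{Step 4: summing the errors.}
For $h_{xy}\ge h_0$, put $p_{xy}=h_{xy}^{d-1}|T_{xy}\cap E_x|/L^2$. Let $\Pi_n$ be the measure on $[0,2d]$ that places mass $p_{xy}/n$ at $h_{xy}/\ell$ for each such pair. Its total mass is bounded by Lemma \ref{lem:pairs}, and it does not depend on $\kappa_1$ or $\kappa_2$. Pass to a subsequence along which $\Pi_n$ converges weakly to a measure $\Pi$, and define
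\[
\Theta(\kappa)=\int_{(0,2d]}\min(1,\kappa/s)\,\Pi(ds).
\]
The point $0$ is excluded from the integral, so $\Theta(\kappa)\to0$ as $\kappa\to0$.

Suppose that $\m\Sigma_a(x,y)$ or $\m V_a(x,y)$ is nonzero. Because of the gaps between the windows, some $\bj\in T_{xy}$ has $\zeta_1-j_1\ge\eta w$. Hence $h_{xy}\ge\eta w/2$, and $h_{xy}/\ell$ lies in a fixed compact subset of $(0,2d]$.

Let $N_a$ be the number of elements of $T_{xy}\cap E_x$ in window $a$. Then $|\m\Sigma_a(x,y)|\lesssim N_a/L$ and $N_a\lesssim\min(w,h_{xy})h_{xy}^{d-2}$. It follows that
\[
\sum_a\m\Sigma_a(x,y)^2\lesssim p_{xy}\min(1,w/h_{xy}).
\]
The entry $\m V_a(x,y)$ can be nonzero only if $(a-1)w\le\zeta_1(x,y)<aw$, which happens for at most one $a$. It involves at most $W$ values of $j_1$, so in the same way
\[
\sum_a\m V_a(x,y)^2\lesssim p_{xy}\min(1,W/h_{xy}).
\]
Consequently,
\begin{equation}\label{frob}
\limsup_n\frac1n\sum_a\|\m\Sigma_a\|_F^2\lesssim\Theta(\kappa_2),\qquad
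\limsup_n\frac1n\sum_a\|\m V_a\|_F^2\lesssim\Theta(\kappa_1).
\end{equation}

Finally, suppose that the index $\bj$ contributes to $\m X_a(x,x)$. Then $\bj\in E_x$, and the cell of $x$ contains a point $y$ with $(a-1)w\le\zeta_1(x,y)<aw$. For this $y$ we have $\bj\in T_{xy}$ and $\zeta_1-j_1\ge W$, so $h_{xy}\ge W/2$. Different values of $a$ give different points $y$. Therefore
\begin{equation}\label{traceX}
\sum_a\tr\m X_a\lesssim\frac1L\sum_{x,y:\ h_{xy}\ge W/2}|T_{xy}\cap E_x|\lesssim\kappa_1^{1-d}n .
\end{equation}

We also have $\sum_a\tr\m A_a\lesssim n$. Applying the Cauchy--Schwarz inequality to \eqref{ra}, and using \eqref{frob} and \eqref{traceX}, we obtain
\[
\limsup_n\frac1n\sum_ar_a\lesssim\Theta(\kappa_1)^{1/2}+\{\kappa_1^{1-d}\Theta(\kappa_2)\}^{1/2}.
\]
Choose $\kappa_1$ small and then $\kappa_2$ small. This completes the proof.
\end{proof}

To treat the random design at $\rho=0$, we must show that its kriging variance is seldom very small. We use the following elementary bound. If the open box centered at $x$ with half-sides $\delta_r\le1$ contains no design point, then
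\begin{equation}\label{bump}
v_X(x)\gtrsim\prod_r\delta_r^{2\nu}.
\end{equation}
Indeed, the copy of $\chi$ adapted to this box equals one at $x$ and vanishes on the design. Its squared norm in the reproducing kernel Hilbert space is $O(\prod_r\delta_r^{-2\nu})$.

\begin{lemma}\label{lem:edge}
Let $M\to\infty$ and $\rho=0$. Let $v$ be the kriging variance of the random design at an independent site $x\sim\mu$. There is a constant $C$ such that $\limsup_n\E\log(1+\epsilon u^0/v)\le C\epsilon$ for all $\epsilon\in(0,1)$.
\end{lemma}

\begin{proof}
Put $t=t(M,0)$, $u=u^0$, and $L=(\log M)^{d-1}$. Let $G$ be the kernel with spectral density $S1\{tS\le1/A\}$, and let $g_1$ be its variance. By the volume estimate in Lemma \ref{lem:g}, $g_1\ge cA^{-\gamma}u$ for large $n$, with $c$ independent of $A$. Fix $A$ so that $u/A\le g_1/16$.

Functions $f$ in the reproducing kernel Hilbert space of $G$ satisfy
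\begin{equation}\label{moments}
\int f^2d\mu\le\frac{u}{An}\|f\|_G^2,\qquad\int f^4d\mu\lesssim\frac{u^2}{nL}\|f\|_G^4 .
\end{equation}
The first bound follows from Plancherel's identity and $\theta^dt=n/u$. For the second, apply the embedding $H^{1/4}(\mathbb R)\subset L_4(\mathbb R)$ in each coordinate, together with Minkowski's inequality. This gives
\[
\|f\|_{L_4(\mathbb R^d)}^2\lesssim\int|\widehat f|^2S^{-1/(2\alpha)}\le t^{-1+1/(2\alpha)}\|f\|_G^2,
\]
and it remains to note that $t^{-\gamma}\asymp u/L$.

Let $G_k$ be the conditional covariance of $G$ given the first $k$ sites. Then $v\ge G_n(x,x)$ and $\|G_k(y,\cdot)\|_G^2=G_k(y,y)\le g_1$. Put $\beta=\Pr\{G_n(x,x)<g_1/2\}$. Adding $x_{k+1}$ lowers the variance at $x$ by $G_k(x,x_{k+1})^2/G_k(x_{k+1},x_{k+1})$. Call this step bad if the denominator is less than $g_1/2$, an event of probability at most $\beta$.

Integrating over $x$ with \eqref{moments}, the expected total decrease from bad steps is at most $\beta u/A$. So this decrease exceeds $g_1/4$ with probability at most $\beta/4$. Every other step lowers the variance by at most $2G_k(x,x_{k+1})^2/g_1$. Given $x$ and the earlier sites, this quantity has mean at most $2u/(An)\le g_1/(8n)$ and second moment $O(u^2/(nL))$. By Chebyshev's inequality for martingales, the sum of these quantities exceeds $g_1/4$ with probability $O(1/L)$. Thus $\beta\le\beta/4+O(1/L)$, and $\Pr(v<g_1/2)=O(1/L)$.

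Let $\delta$ be the smaller of $1$ and the maximum-norm distance from $x$ to the design. Then $\Pr(M\delta^d\le s)\lesssim s$ for $s\le1$. By \eqref{bump} and \eqref{u0}, $u/v\lesssim L^\alpha(M\delta^d)^{-2\nu}$, so $\log(1+u/v)$ has $L_2$ norm $O(\log L)$. Hence
\[
\E\log(1+\epsilon u/v)\le2\epsilon u/g_1+O(L^{-1/2}\log L).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
By passing to subsequences, we may assume that $\rho/u^0$ converges in $[0,\infty]$. Write $H(\rho)$ and $F(\rho)$ to display the penalty.

Suppose first that the limit is finite and positive. Lemma \ref{lem:upper} with $\varphi=1$ and $t=t(M,\rho)$ gives $\max_XH\le F+o(1)$. For the random design, Theorem \ref{th:fixed} gives $\E e^{n(H-F)}\ge1$. Together these imply $\Pr(H\ge F-1/n)\ge e^{-o(n)}$.

Let $H^{\rm c}$ be the criterion computed from the core boxes alone. Given $\epsilon>0$, Lemma \ref{lem:core} provides $A$ such that $H-\epsilon\le H^{\rm c}\le H$ for large $n$. The core kernel has variance $O(\rho)$, so changing one site changes $nH^{\rm c}$ by $O(1)$. The bounded differences inequality \cite{mcdiarmid} gives $\Pr(H^{\rm c}\ge\E H^{\rm c}+\epsilon)\le e^{-cn}$ for some $c>0$. It follows that $\E H\ge\E H^{\rm c}\ge F-3\epsilon$ for large $n$. With the uniform upper bound, this proves both limits in the theorem.

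Suppose next that $\rho/u^0\to0$. By monotonicity, the first case, and \eqref{Fderiv},
\[
\max_XH(\rho)\le F(\epsilon u^0)+o(1)\le F(\rho)+\epsilon+o(1).
\]
For the random design, the $i$th diagonal entry of $(\R+s\I)^{-1}$ is at most $1/(s+v_i)$. Here $v_i$ is the noiseless kriging variance at $x_i$ given the other sites, which is stochastically larger than $v$ in Lemma \ref{lem:edge}. Integrating over $0<s<\epsilon u^0$ gives
\[
\E\{H(\epsilon u^0)-H(0)\}\le\E\log(1+\epsilon u^0/v)\le C\epsilon+o(1).
\]
Therefore $\E H(\rho)\ge F(\rho)-C\epsilon-o(1)$, and we let $\epsilon\to0$.

Finally, suppose that $\rho/u^0\to\infty$. Both $H(\rho)-\log\rho$ and $F(\rho)-\log\rho$ are nonnegative and nonincreasing in $\rho$. By the first case, for each fixed $B$ both are at most
\[
F(Bu^0)-\log(Bu^0)+o(1)\le M^{-1}\Lambda\{t(M,0)/B\}+o(1)=\alpha B^{-1/\alpha}+o(1),
\]
uniformly over designs. Let $B\to\infty$. The explicit formulas follow from Lemma \ref{lem:g}.
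\end{proof}

\begin{proof}[Proof of Theorem \ref{th:iff}]
Sufficiency is contained in Theorem \ref{th:main}. If \eqref{criterion} fails, then one of the two cases below holds along a subsequence. In each case we show that, with probability tending to one, moving $cn$ sites multiplies the determinant by at least $2^{cn}$, for some $c>0$.

\emph{Case 1: $M$ has a finite positive limit.} By comparing volumes and using \eqref{bump}, any set of at most $n$ sites leaves a point of $D$ with kriging variance at least some $c_1>0$. Divide $D$ into equal cubes of side comparable to a small constant, so that one site in a cube reduces the variance throughout that cube to at most $c_1/2$. By Chebyshev's inequality, with probability tending to one at least $cn$ cubes contain two or more sites. Removing one site from each of $cn$ such cubes multiplies the determinant by at least $(2/c_1)^{cn}$. Reinserting them one at a time, at points of variance at least $c_1$, gives the claim.

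\emph{Case 2: $\theta<1$ and $\theta^\gamma\log n=O(1)$.} Put $\rho_*=(\theta/n)^{2\nu}$ and apply \eqref{onebox} with $\rho=\rho_*$. Write $\bk=\bj-j_0$, and let $p$ be the number of nonzero coordinates of $\bk$. Then $\theta^d2^{|\bj|}\asymp2^{|\bk|}$ and $y_{\bj}\lesssim(n\theta^{\gamma(p-1)}2^{-|\bk|})^\alpha$. Summing as in Lemma \ref{lem:core}, the boxes with a given $p\ge1$ contribute $O(n(\theta^\gamma\log n)^{p-1})=O(n)$. So the matrix formed from all boxes with $p\ge1$ has at most $n/8$ eigenvalues above $C\rho_*$.

For the box with $p=0$, expand the corresponding process in a Taylor polynomial of degree less than $N=\lceil\log n\rceil$. On $D$, the remainder has variance at most $\theta^{2\nu}C^N/(N!)^2\le\rho_*/n$. The polynomial part has rank at most $N^d$. Altogether, $\R$ has at most $n/4$ eigenvalues above $C_1\rho_*$, for a constant $C_1$.

By interlacing, every principal submatrix of order $k\ge n/2$ has an inverse with trace at least $k/(2C_1\rho_*)$. It therefore contains a site whose variance given the others is at most $2C_1\rho_*$. We can thus remove up to $n/2$ sites successively, each removal multiplying the determinant by at least $1/(2C_1\rho_*)$.

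Now divide $D$ along the first coordinate into $\lfloor n/B\rfloor$ equal slabs. With probability tending to one, at least $c(B)n$ of them are empty. By \eqref{bump}, the variance at the center of an empty slab is at least $4C_1\rho_*$ if $B$ is large. Placing the removed sites at the centers of distinct empty slabs gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:prediction}]
Put $t=t(M,\rho)$ and $u=g(t)$, so that $n/(\theta^dt)=\rho+u\asymp u$. By Theorem \ref{th:main}, an asymptotically optimal sequence satisfies $\log\det(\R+\rho\I)\ge nF-o(n)$, where $F=F(M,\rho)$.

(i) Fix $A_1\ge1$ and $\epsilon\in(0,1)$, and put $\rho'=\rho+\epsilon u$. For $A_2>A_1$ let
\[
\sigma_1=S1\{tS\le A_1\},\qquad\sigma_2=S1\{A_1<tS\le A_2\},\qquad\R_0=\R[\sigma_1+\sigma_2].
\]
By Lemma \ref{lem:core}, we can fix $A_2$ so that
\begin{equation}\label{nearopt}
\log\det(\R_0+\rho'\I)\ge nF-\epsilon n-o(n).
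\end{equation}
Write $\m Q_s=(\R_0+s\I)^{-1}$. Let $v_0$ be the kriging variance for the density $\sigma_1+\sigma_2$ and penalty $\rho$. Then $v_0\le v_X$ and $\sup v_0=O(u)$. We first bound the mean of $v_0$ from below.

Let $k_1(x)$ and $k_2(x)$ be the covariance vectors for $\sigma_1$ and $\sigma_2$. We have $k_2'\m Q_\rho k_2\le\int\sigma_2$, and Plancherel's identity gives $\int_Dk_1k_1'\,dx\preceq\R[\sigma_1^2]$. Hence
\begin{equation}\label{meanv}
\int v_0\,d\mu\ge\int\sigma_1-\theta^{-d}\tr(\m Q_\rho\R[\sigma_1^2])-2\int k_1'\m Q_\rho k_2\,d\mu .
\end{equation}
To bound the last term, write $k_i(x)=\mathcal S\phi_i(x)$. Here $\phi_i(x)$ is the function $\omega\mapsto\sigma_i(\omega)^{1/2}e^{-\mathrm i\omega'x}$, and $\mathcal S\phi=\int(\sigma_1+\sigma_2)^{1/2}\phi\,e_\omega$. The operator $\mathcal S^*\m Q_\rho\mathcal S$ has rank at most $n$ and norm at most one. By the Cauchy--Schwarz inequality for the Hilbert--Schmidt norm,
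\[
\Big(\int k_1'\m Q_\rho k_2\,d\mu\Big)^2\le n\theta^{-d}\int\sigma_1(\sigma_2*\mathcal F)\le\frac{A_1n}{\theta^dt}\|\sigma_2*\mathcal F-\sigma_2\|_1 ,
\]
where $\mathcal F=\theta^{-d}|\widehat{1_D}|^2$ is the Fej\'er probability density at scale $1/\theta$. The second inequality uses $\sigma_1\sigma_2=0$. Up to mass $o(u)$, the density $\sigma_2$ lives on core boxes, for a suitable $A$, and the sides of these boxes are much longer than $1/\theta$. The translation estimate preceding \eqref{taper} then shows that the $L_1$ norm is $o(u)$. So the last term of \eqref{meanv} is $o(u)$.

Lemma \ref{lem:upper} with penalty $\rho'+\epsilon u$, together with \eqref{nearopt}, gives $\log\det(\I+\epsilon u\m Q_{\rho'})\le3\epsilon n+o(n)$. Since $\epsilon u\m Q_{\rho'}\preceq\I$ and $t\R[\sigma_1^2]\preceq A_1\R_0$, it follows that
\begin{equation}\label{changerho}
t\tr\{(\m Q_\rho-\m Q_{\rho'})\R[\sigma_1^2]\}\le A_1\epsilon u\tr\m Q_{\rho'}\le6A_1\epsilon n+o(n).
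\end{equation}
Next apply Lemma \ref{lem:upper} with penalty $\rho'$ and $\sigma=S+\sqrt\epsilon\,t\sigma_1^2$. With \eqref{nearopt}, this gives
\[
\Delta\big(\R_0+\rho'\I,\sqrt\epsilon\,t\R[\sigma_1^2]\big)\le\sqrt\epsilon\,\theta^d\int\frac{t^2\sigma_1^2}{1+t\sigma_1}+2\epsilon n+o(n).
\]
By (M1), the left-hand side is at least $\sqrt\epsilon\,t\tr(\m Q_{\rho'}\R[\sigma_1^2])-\epsilon A_1^2n/2$. Substituting this and \eqref{changerho} into \eqref{meanv} yields
\begin{equation}\label{meanlower}
\int v_0\,d\mu\ge\int\frac{\sigma_1}{1+t\sigma_1}-CA_1^2\sqrt\epsilon\,u-o(u)\ge u\{1-CA_1^{-1/\alpha}-CA_1^2\sqrt\epsilon-o(1)\},
\end{equation}
where $C$ does not depend on $A_1$, $A_2$, or $\epsilon$.

We next show that $\mu\{v_0>(1+2\delta)u\}\to0$ for every $\delta>0$. Suppose that this fails along a subsequence. Adding one site lowers $\int v_0\,d\mu$ by at most $A_2/(\theta^dt)=O(u/n)$, by Plancherel's identity. We can therefore add $k\asymp n$ sites successively, each at a point where the current variance exceeds $(1+\delta)u$. This raises $\log\det(\R+\rho\I)$ by at least $k\log\{\rho+(1+\delta)u\}$. But Theorem \ref{th:main} for $n+k$ sites and \eqref{Fderiv} limit the increase to $k\log(\rho+u)+o(n)$. Since $\rho=O(u)$, this is a contradiction.

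As $v_0/u$ is bounded, we conclude that $\int(v_0/u-1)_+d\mu\to0$. By \eqref{meanlower},
\[
\limsup_n\int(1-v_X/u)_+d\mu\le CA_1^{-1/\alpha}+CA_1^2\sqrt\epsilon .
\]
Let $\epsilon\to0$ and then $A_1\to\infty$.

(ii) Part (i) holds for every sequence with $H_n-F\to0$, so by Theorem \ref{th:main} it holds in probability for the random design. This controls the lower tail of $v_{X^{\rm ran}}(x)/u$.

For the upper tail, suppose first that $\rho\asymp u^0$. Let $v_k$ be the variance at $x$ given $k$ random sites, and put $a_k=\E\log(\rho+v_k)$. This sequence is nonincreasing, and its partial sums are the expected log-determinants. Theorem \ref{th:main} for $n$ and for $\lfloor(1-\delta)n\rfloor$ sites, together with \eqref{Fderiv}, gives
\[
a_n\le\log\{\rho+u((1-\delta)M,\rho)\}+o(1).
\]
Letting $\delta\to0$, we obtain $\E\log\{(\rho+v_n)/(\rho+u)\}\le o(1)$. The negative part of this logarithm is bounded and tends to zero in probability. Hence its positive part tends to zero in mean.

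If $\rho/u^0\to0$, bound $v_n$ by the variance with penalty $\epsilon u^0$ and let $\epsilon\to0$. The general case follows by taking subsequences.

(iii) Let $\m Q=(\R+\rho\I)^{-1}$ and fix $|s|\le1/2$. By Theorem \ref{th:main}, the concavity of $F$ in $\rho$, and \eqref{Fderiv},
\[
s\rho\tr\m Q-s^2n\le\log\det(\I+s\rho\m Q)\le\frac{s\rho n}{\rho+u}+o(n).
\]
Letting $s\to0$ from both sides gives $\rho\tr\m Q/n=\rho/(\rho+u)+o(1)$. The training-point Bayes risk equals $\rho(1-\rho\tr\m Q/n)$, and the claim follows.
\end{proof}

\end{document}
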